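# COUNTING FEATURE PARTITIONS OF THE SADDLE POINT SVM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The saddle point SVM of Goncharov, Muchnik and Shvartser splits the features into deleted, weighted and selected ones. The split depends on the price $A$ of a feature and on the price $C$ of a margin violation. We ask how many different splits one sample in general position, with $l$ observations and $n$ features, can produce. For three observations the maximum equals, up to constant factors, the maximum complexity of a level in an arrangement of $n$ lines. So this case is equivalent to the planar $k$-set problem, and the maximum is superlinear but $O(n^{4/3})$. For every fixed $l\ge4$, when both parameters vary, the maximum is $\Theta(n^{l-1})$. When only $A$ varies, we prove a lower bound $n^{l-2}e^{\Omega(\sqrt{\log n})}$ for fixed $l\ge 3$. For $l\ge3$ and $n\ge2l$, the decision rules obtained by varying $A$ alone have worst-case VC dimension $\Theta(l\log(n/l))$.

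## 1 Introduction

This paper concerns the feature selection method proposed in [2] and analyzed in [1]. The method gives each feature a weight $z_j\in[0,1]$ and adds the penalty $A\sum_j z_j$ to the SVM criterion. The experiments in [1] use small training samples, try 31 values of $A$ and keep the most accurate result. How many different answers does such a search have to choose from?

For the discrete problem that the method relaxes, the answer is simple. At fixed $C$, and apart from ties, there is one optimal subset of each size, so at most $n+1$ subsets appear. The relaxation behaves differently. Let $N(l,n)$ be the largest number of partitions into deleted, weighted and selected features that a sample in general position produces as $A$ and $C$ vary. Let $N_1(l,n)$ be the same maximum with $C$ fixed. Let $h(n)$ be the largest number of vertices of one level in a simple arrangement of $n$ lines. We prove that

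$$N_1(3,n)=\Theta(h(n)),\qquad N(3,n)=\Theta(h(n)),$$

$$\left\lfloor\frac{n-1}{l-1}\right\rfloor^{l-1}\le N(l,n)\le\left(\frac{22n}{l-1}\right)^{l-1}\qquad(n\ge l\ge4).$$

Finding the order of $h(n)$ is the planar $k$-set problem of discrete geometry. Since $h(n)=O(n^{4/3})$, the case $l=3$ is an exception to the order $n^{l-1}$. For fixed $l\ge4$ we place $N_1(l,n)$ between $\Omega(n^{l-3}h(n))$ and $O(n^{l-1})$, and we leave its exact order open. All these results concern the worst case.

Section 2 recalls the saddle point problem. Section 3 discusses earlier work and gives a general upper bound. Section 4 shows how to turn a linear model into a training sample. Section 5 treats variation of $A$, including the case of three observations, and Section 6 treats variation of both parameters. Section 7 estimates the VC dimension. The upper bound for three observations is proved in the Appendix.

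## 2 Saddle Point SVM

Let $x_i\in R^n$, $y_i\in\{1,-1\}$, $i=1,\dots,l$, be a training sample in which both labels occur. Put

$$H=\Big\{\lambda\in R^l:\sum_i y_i\lambda_i=0\Big\},\qquad d=\dim H=l-1 .$$

We use the following linear forms on $H$:

$$s_j(\lambda)=\sum_i y_i\lambda_ix_i^j,\qquad \sigma(\lambda)=\sum_i\lambda_i,\qquad \pi_i(\lambda)=\lambda_i .$$

For given labels, every $n$-tuple of linear forms on $H$ is the tuple $s_1,\dots,s_n$ of some sample. The method of [1] finds a saddle point (minimum in $z$, maximum in $\lambda$) of

$$L(z,\lambda)=\sigma(\lambda)-\frac12\sum_j z_js_j(\lambda)^2+A\sum_jz_j \tag{1}$$

on $Z\times\Lambda$. Here $Z=[0,1]^n$, $\Lambda=\{\lambda\in H:0\le\lambda_i\le C\}$ and $A,C>0$. Feature $j$ is *deleted* if $z_j=0$, *weighted* if $0<z_j<1$, and *selected* if $z_j=1$. These three sets form the *partition* of $z$. Recall that the set of saddle points is a product of a set of $z$'s and a set of $\lambda$'s [14].

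Throughout the paper $t=\sqrt{2A}$ and $\lambda=t\mu$.

**Lemma 1.** *A point $(z,t\mu)\in Z\times\Lambda$ is a saddle point if and only if*

$$z_j=1\ \text{ when } |s_j(\mu)|>1,\qquad z_j=0\ \text{ when } |s_j(\mu)|<1, \tag{2}$$

*and, as forms on $H$,*

$$\frac1t\,\sigma-\sum_jz_js_j(\mu)\,s_j=\sum_i\nu_i\pi_i, \tag{3}$$

*where $\nu_i\ge0$ if $t\mu_i=C$, $\nu_i\le0$ if $\mu_i=0$, and $\nu_i=0$ otherwise.*

**Proof.** We have $t^{-2}L(z,t\mu)=\sigma(\mu)/t-\frac12\sum_jz_j(s_j(\mu)^2-1)$. This is linear in $z$, and (2) is the condition for a minimum (see [1, Theorem 2]). It is concave in $\mu$, and (3) is the Kuhn–Tucker condition for a maximum. □

**Remark 1.** Multiply all $x_i$ by $\tau>0$ and divide $\lambda$, $A$ and $C$ by $\tau^2$. Then $L$ is divided by $\tau^2$, so saddle points correspond to saddle points with the same $z$. An example for one fixed value of $C$ therefore gives an example for any other.

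## 3 Feature Partitions

Relaxations like (1) were later studied as Boolean or perspective relaxations [3], [4]. The complexity of solution paths has been studied for other methods. Gärtner, Jaggi and Maria [5] constructed ordinary SVMs with exponentially many sets of support vectors. Mairal and Yu [6] found the exact exponential worst case for the Lasso. In both constructions the number of observations grows with the number of features. The connection between SVMs and zonotopes appears in [7].

Our lower bounds use nested zigzags of hyperplanes at geometrically decreasing scales. This idea is due to Rörig, Witte and Ziegler [8], who extended an example of Eppstein and others to obtain zonotopes with large planar sections. Their construction chooses the lengths of the generators freely. In (1) all features have the same price, and this removes that freedom. Theorem 2 shows that the restriction changes the answer, and Theorem 3 uses the parameter $C$ to get around it.

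We say that a sample is in *general position* if the following two conditions hold.

* **(G1)** Any $d$ or fewer of the forms $s_1,\dots,s_n,\pi_1,\dots,\pi_l$ are linearly independent on $H$.
* **(G2)** At any nonzero $\mu\in H$, at most $d$ of the equalities $|s_j(\mu)|=1$, $\mu_i=0$ hold.

These conditions hold outside a proper algebraic set of samples. For (G1), note that the only relation among the $\pi_i$ involves all of them. For (G2), note that $d+1$ equalities at a nonzero point include one of the form $s_j(\mu)=\pm1$, while the other $d$ determine $\mu$ without reference to $s_j$.

For a sample in general position we count the partitions of all saddle points for all $A,C>0$. The maximum of this count over samples and labels is $N(l,n)$. The maximum with $C$ fixed is $N_1(l,n)$, and by Remark 1 it does not depend on $C$. Clearly $N_1\le N$.

**Lemma 2.** *If $d\le2n$, then $N(l,n)\le(22n/d)^d$.*

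**Proof.** Consider the $2n$ hyperplanes $s_j=\pm1$ in $H$. Suppose that $\mu$ lies on exactly $k$ of them. Then $k\le d$, and their intersection has dimension $d-k$. The other hyperplanes cut this intersection into at most $\sum_{i\le d-k}\binom{2n-k}{i}$ open cells. By (2), the cell containing $\mu$ determines the status of all but $k$ features. So the number of partitions is at most

$$\sum_{k\le d}3^k\binom{2n}{k}\sum_{i\le d-k}\binom{2n-k}{i}=\sum_{m\le d}4^m\binom{2n}{m}\le\Big(\frac{8en}{d}\Big)^d. \qquad\square$$

For comparison, the scaled dual solutions of the 1-norm SVM stay in the single polytope $\{|s_j|\le1 \text{ for all } j\}$. For fixed $l$ it has only $O(n^{\lfloor d/2\rfloor})$ faces, by the upper bound theorem [12].

### 3.1 Levels of Line Arrangements

An arrangement of nonvertical lines is *simple* if no two are parallel and no three meet. The *level* of a point is the number of lines strictly below it. We denote by $h(n)$ the largest number of vertices of equal level in a simple arrangement of $n$ lines. It is nondecreasing, and $h(n)\ge n-1$. Tóth [9] and Dey [10] proved, respectively,

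$$h(n)\ge n\,e^{\Omega(\sqrt{\log n})},\qquad h(n)=O(n^{4/3}). \tag{4}$$

A small improvement of the exponent $4/3$ is announced in [11]. The next lemma uses only standard arguments.

**Lemma 3.** *1. For $n\ge2$ we have $h(2n)=O(h(n))$.*

*2. Let $v_1,\dots,v_M$ be vertices of a simple arrangement of $n$ lines, with strictly increasing abscissas and nondecreasing levels. Then $M\le h(2n)$.*

**Proof.** 1. We use the cutting lemma [12, Chapter 4]. It gives an absolute constant $K_0$ such that, for any $2n$ lines, the plane can be divided into at most $K_0$ possibly unbounded triangles whose interiors each meet at most $n$ of the lines. Inside a triangle, the level with respect to all lines differs by a constant from the level with respect to the lines meeting its interior. Each side of a triangle contains at most $2n$ vertices. Hence $h(2n)\le K_0(h(n)+6n)$.

2. Let $k_i$ be the level of $v_i$. For each $i<M$ add $k_{i+1}-k_i$ lines of very large positive slope that pass below $v_1,\dots,v_i$ and above $v_{i+1},\dots,v_M$. Choose them so that the arrangement stays simple. Fewer than $n$ lines are added, and now every $v_i$ has level $k_M$. □

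## 4 Linear Model of the Saddle Point Problem

In this section we show that conditions (2) and (3) can imitate a simpler linear system. Let $q=l-2\ge1$. A *model* is a list of $n$ affine functions

$$g_j(r,v)=r+c_j+\langle a_j,v\rangle,\qquad r\in R,\quad v,a_j\in R^q. \tag{5}$$

The coefficient of $r$ is the same for all $j$, which reflects the equal price of the features.

We consider two types of equilibria. For type 1 put $I=\{1,\dots,q\}$. For type 2 assume $q\ge2$ and put $I=\{2,\dots,q\}$. A triple $(z,r,v)$ is an *equilibrium* if, with $W=\{j:g_j(r,v)=0\}$, the following hold.

* **(E1)** $z_j=1$ if $g_j(r,v)>0$, $z_j=0$ if $g_j(r,v)<0$, and $0<z_j<1$ for $j\in W$.
* **(E2)** The matrix $(a_j^k)_{k\in I,\,j\in W}$ is square and invertible.
* **(E3)** $\sum_jz_ja_j^k=0$ for $k\in I$. For type 2, also $\sum_jz_ja_j^1<0$.

**Lemma 4.** *Take finitely many equilibria of one model, all of the same type, and let $\eta>0$. Fix the labels, with at least two observations in each class in the case of type 2. Then there is a sample in general position with the following property. For each given equilibrium $(z,r,v)$ there are $A,C>0$ and a saddle point $(z',t\mu)$ of (1) such that $z'$ has the same partition as $z$ and*

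$$|z'_j-z_j|<\eta,\qquad|s_j(\mu)-1|<\eta\qquad\text{for all } j.$$

*Every saddle point for these $A,C$ has first component $z'$. For type 1, one value of $C$ serves all the equilibria, and $0<t\mu_i<C$ for all $i$.*

**Proof.** Choose $\mu^0\in H$ with positive coordinates and $\sigma(\mu^0)=1$. For type 2 make $\mu^0_1$ the strictly largest coordinate. To do so, take $\mu_1^0=1/3$, share $1/6$ equally among the rest of its class, and share $1/2$ equally in the other class.

Choose a basis $u_1,\dots,u_q$ of the forms on $H$ that vanish at $\mu^0$. For type 2 take $u_1=\pi_1-\mu_1^0\sigma$, which is nonzero because the class of observation 1 has a second member. Then $(\sigma,u_1,\dots,u_q)$ are coordinates on $H$. For $\varepsilon>0$ define the sample by

$$s_j=(1+\varepsilon c_j)\,\sigma+\sum_ka_j^ku_k .$$

At the point $\mu$ with coordinates $\sigma=1+\varepsilon r$, $u=\varepsilon v'$ we have

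$$s_j(\mu)=1+\varepsilon\big(g_j(r,v')+\varepsilon c_jr\big).$$

Fix an equilibrium. Put $v'_k=v_k$ for $k\notin I$. By (E2), the equations $s_j(\mu)=1$, $j\in W$, determine the other coordinates of $v'$. As $\varepsilon\to0$ we have $v'\to v$, $\mu\to\mu^0$ and $s_j(\mu)\to1$. For small $\varepsilon$, the sign of $s_j(\mu)-1$ is that of $g_j(r,v)$.

Put $z'_j=z_j$ for $j\notin W$. By (E2), the equations

$$\sum_jz'_js_j(\mu)a_j^k=0,\qquad k\in I, \tag{6}$$

determine the other $z'_j$, and $z'\to z$ by (E3). So for small $\varepsilon$ the vector $z'$ has the partition of $z$ and satisfies (2). By (6),

$$\sum_jz_j's_j(\mu)s_j=\theta\sigma+\gamma u_1,$$

where $\theta\to\sum_jz_j>0$.

For type 1 we have $\gamma=0$. Take $t=1/\theta$, and take $C$ larger than all the finitely many numbers $t\mu_i$. Then (3) holds with $\nu=0$.

For type 2 we have $\gamma<0$ for small $\varepsilon$. Take $1/t=\theta-\gamma\mu_1^0>0$ and $C=t\mu_1$. Then $0<t\mu_i<C$ for $i\ne1$, and the left side of (3) equals $-\gamma\pi_1$. In both cases $(z',t\mu)$ is a saddle point by Lemma 1.

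The first component of any other saddle point also forms a saddle point with $t\mu$. By (2) it agrees with $z'$ outside $W$, and by (3) it satisfies (6). So it equals $z'$.

Finally fix a small $\varepsilon$ that serves all the equilibria. We found $\mu$ and $z'$ from two nonsingular linear systems whose coefficients depend continuously on the forms $s_j$. All other requirements were strict inequalities. So the conclusion holds for all nearby samples, and some of these are in general position. □

Two conventions will be used in the constructions. An *anchor* is a feature, numbered $0$, whose constant $c_0$ is chosen last and so large that it is selected in all the equilibria considered. If a model has fewer than $n$ features, we add features with $a_j=0$ and very negative $c_j$, which are deleted in all these equilibria.

## 5 Variation of Parameter A

The *zigzag* of order $p$ consists of the graphs of

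$$\varphi_i(\xi)=\begin{cases}p\xi-i+1,& i\text{ odd},\\ i-p\xi,& i\text{ even},\end{cases}\qquad i=1,\dots,p .$$

The function $\varphi_i$ maps $J_i=(\frac{i-1}{p},\frac ip)$ onto $(0,1)$. For $\xi\in J_i$ and $m\neq i$, the value $\varphi_m(\xi)$ lies outside $[0,1]$. It is negative exactly for odd $m>i$ and for even $m<i$. So the point $(\xi,\varphi_i(\xi))$ lies on one line only, and its level is $\kappa=\lceil p/2\rceil-1$ whatever $i$ is.

Let $G_1,\dots,G_q$ be finite families of nonvertical lines, and let $k_1,\dots,k_q$ be integers. A *chain* is a tuple $(\xi_0,\dots,\xi_q)$ such that, for each $m$, the point $(\xi_{m-1},\xi_m)$ lies on exactly one line of $G_m$ and has level $k_m$ in $G_m$.

**Lemma 5.** *For any finite set of chains there is a model, with an anchor and one feature for each line of each family, in which every given chain yields an equilibrium of type 1. A line of $G_m$ is selected, weighted or deleted according as it passes below, through or above $(\xi_{m-1},\xi_m)$. The fractional weights can be made arbitrarily close to $1/2$.*

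**Proof.** Let $e_1,\dots,e_q$ be the unit vectors of $R^q$, let $e_0=0$, and let $\delta>0$ be small. For a line $j\in G_m$ with slope $\alpha_j$ and intercept $\beta_j$ put

$$a_j=\frac{e_m-\delta\alpha_je_{m-1}}{1-\delta\alpha_j},\qquad c_j=-\frac{\delta^m\beta_j}{1-\delta\alpha_j}.$$

For the anchor put $a_0=-\sum_m(k_m+\frac12)e_m$. Given a chain, take $r=\xi_0$ and $v_m=\delta^m\xi_m-\xi_0$. Substitution in (5) gives

$$g_j(r,v)=\frac{\delta^m}{1-\delta\alpha_j}\,(\xi_m-\alpha_j\xi_{m-1}-\beta_j),\qquad j\in G_m .$$

So the signs are as stated, and $W$ contains one line $j_m$ from each family. As $\delta\to0$ we have $a_j\to e_m$ for $j\in G_m$. The matrix in (E2) therefore tends to the identity, and the equations (E3) tend to $z_{j_m}+k_m=k_m+\frac12$. For small $\delta$ their solution is close to $(\frac12,\dots,\frac12)$, which gives (E1). □

**Theorem 1.** *Let $l\ge3$ and $p=\lfloor(n-1)/(l-2)\rfloor\ge2$. Then*

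$$N_1(l,n)\ge p^{\,l-3}\,h(p).$$

*In particular, for fixed $l$ we have $N_1(l,n)=\Omega(n^{l-3}h(n))$, which is at least $n^{l-2}e^{\Omega(\sqrt{\log n})}$.*

**Proof.** Let $G_1,\dots,G_{q-1}$ be zigzags of order $p$, with $k_m=\kappa$. Let $G_q$ be a simple arrangement of $p$ lines with $h(p)$ vertices of some level $k=k_q$. After an affine change of the abscissa, all its vertices lie over $(0,1)$.

The abscissas of the vertices of level $k$ are exactly those at which the $(k+1)$-th and $(k+2)$-th lowest lines meet. They cut $(0,1)$ into $h(p)+1$ intervals. In each interval choose $\xi_{q-1}$ that is not the abscissa of any vertex. Let $\xi_q$ be the height of the $(k+1)$-th lowest line there.

Different intervals give different sets of $k+1$ lowest lines. Indeed, the abscissas at which $k+1$ given lines lie strictly below all the others form an interval, and no vertex of level $k$ lies over it.

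For each of these choices and each $(i_1,\dots,i_{q-1})\in\{1,\dots,p\}^{q-1}$, define $\xi_{q-2},\dots,\xi_0$ successively by

$$\xi_{m-1}\in J_{i_m},\qquad\varphi_{i_m}(\xi_{m-1})=\xi_m. \tag{7}$$

This gives $p^{q-1}(h(p)+1)$ chains. By Lemma 5 they yield equilibria with pairwise different partitions of $qp+1\le n$ features. Lemma 4 turns the model into a sample. The last assertion follows from Lemma 3 and (4). □

### 5.1 Three Observations

For $l=3$, Lemma 2 allows about $n^2$ partitions. The next theorem shows that Theorem 1 gives the true order.

**Theorem 2.** *For $n\ge3$,*

$$h(n-1)\le N_1(3,n)\le N(3,n)\le24\,h(2n)+2n+2 .$$

*Hence both $N_1(3,n)$ and $N(3,n)$ are $\Theta(h(n))$.*

The lower bound is Theorem 1, and the upper bound is proved in the Appendix. The last assertion then follows from Lemma 3. Any improvement of either asymptotic bound for feature selection with three observations is therefore an improvement for planar $k$-sets, and conversely.

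## 6 Variation of Both Parameters

With three observations, the constraints $\lambda_i\le C$ reduce to one bound on $\sigma(\lambda)$. With two observations in each class, $C$ becomes an independent parameter, and the order in Lemma 2 is attained.

**Theorem 3.** *For $n\ge l\ge4$,*

$$\left\lfloor\frac{n-1}{l-1}\right\rfloor^{l-1}\le N(l,n)\le\left(\frac{22n}{l-1}\right)^{l-1}.$$

*The lower bound holds for every choice of labels with at least two observations in each class.*

**Proof.** The upper bound is Lemma 2. For the lower bound let $p=\lfloor(n-1)/(l-1)\rfloor$, and let $\delta,\omega>0$. Consider the model with the following functions, where $i=1,\dots,p$:

$$r+\delta^m\big(v_m-\varphi_i(v_{m-1})\big),\qquad m=2,\dots,q, \tag{8}$$

$$r+\delta^{q+1}(v_q-i/p), \tag{9}$$

$$r-i\omega. \tag{10}$$

Add an anchor with $a_0=-e_1-(\kappa+\frac12)\sum_{m=2}^q\delta^me_m$. There are $(l-1)p+1\le n$ features.

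First let $r=0$. Choose $v_q$ to be one of the $p$ numbers $(i-\frac12)/p$. Choose indices $i_2,\dots,i_q$, and define $v_{q-1},\dots,v_1$ by $v_{m-1}\in J_{i_m}$ and $\varphi_{i_m}(v_{m-1})=v_m$. The $p^q$ resulting points have different sign patterns on (8) and (9). At each of them, $W$ consists of one feature $j_m$ from each group (8).

For $m=2,\dots,q$, divide row $m$ of the matrix in (E2) and equation $m$ in (E3) by $\delta^m$. As $\delta\to0$, the matrix tends to the identity and the equations tend to $z_{j_m}+\kappa=\kappa+\frac12$. Also $\sum_jz_ja_j^1\to-1$. So we can fix $\delta$ for which all these points give equilibria of type 2.

Now let $r$ increase from $0$. Keep $v_1$ fixed and solve $g_j=0$, $j\in W$, for $v_2,\dots,v_q$. There is $r_0>0$ such that for $0\le r\le r_0$ no function in (8) or (9) changes sign at any of the $p^q$ moving points.

Take $\omega=r_0/p$. The features (10) have $a_j=0$, so their status does not affect (E3). The $p$ values $r=(i-\frac12)\omega$ therefore give equilibria with $p$ different sign patterns on (10), none containing a zero. In total we have $p^{q+1}=p^{l-1}$ equilibria with different partitions, and Lemma 4 applies. □

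## 7 Choice of A on a Testing Set

A saddle point gives the decision function

$$f(x)=\sum_jz_js_j(\lambda)\,x^j+b,$$

where $b$ is an optimal intercept of the SVM with features $\sqrt{z_j}\,x^j$. The rule predicts $+1$ when $f(x)>0$, and $-1$ otherwise. By complementary slackness, $f(x_i)=y_i$ whenever $0<\lambda_i<C$.

Fix the training sample and $C$, and let $A$ range over all positive numbers. The VC dimension of the resulting family of rules measures how far a testing set can be fitted by the choice of $A$ alone. Let $V(l,n)$ be its maximum over samples in general position. An upper bound of the same form as ours is proved in [13] for a different problem, that of tuning the Lasso across many data sets.

**Theorem 4.** *For $l\ge3$ and $n\ge2l$,*

$$(l-2)\left\lfloor\log_2\frac{n-1}{l-2}\right\rfloor\le V(l,n)=O\Big(l\log\frac nl\Big).$$

*So $V(l,n)=\Theta(l\log(n/l))$ with absolute constants. The upper bound also holds when $C$ varies.*

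**Proof.** 1. Let $p=2^s$ be the largest power of two with $qp+1\le n$. Take all of $G_1,\dots,G_q$ to be zigzags of order $p$. For each $(i_1,\dots,i_q)$ define a chain by $\xi_q=\frac12$ and (7).

By Lemmas 5 and 4, there is a sample in which each chain gives a saddle point, with a common $C$. The vector $w=(z_js_j(\mu))_j$ of this saddle point can be made arbitrarily close to $1$ on the anchor and to $\zeta^{i_m}$ on $G_m$. Here $\zeta^i\in R^p$ has entry $\frac12$ in position $i$, entry $1$ in odd positions after $i$ and even positions before $i$, and entry $0$ elsewhere.

We have $\zeta^{i+1}-\zeta^i=\pm\frac12(e_{i+1}-e_i)$, with unit vectors of $R^p$. So $\zeta^1,\dots,\zeta^p$ are affinely independent, and every function of $i$ is an affine function of $\zeta^i$.

Hence for each $m\le q$ and $k\le s$ there is a vector $\chi^{m,k}$, supported on $G_m$ and the anchor, with the following property. Its inner product with the limiting value of $w$ is $1$ or $-1$ according as the $k$-th binary digit of $i_m-1$ is $1$ or $0$. These vectors do not depend on the accuracy of the approximation. So we may assume that $\langle w,\chi^{m,k}\rangle$ has the same sign.

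Since $f(x_1)=y_1$, we get

$$f(x_1+R\chi^{m,k})=y_1+Rt\,\langle w,\chi^{m,k}\rangle .$$

For large $R$, the predictions at these $qs$ points are the binary digits of $i_1-1,\dots,i_q-1$. All $2^{qs}$ labelings occur.

2. Fix a partition. By (2) and (G2) it has at most $d$ weighted features. The coefficients of $f$ vanish on the deleted features, and on the selected ones they depend linearly on $\lambda\in H$. So all decision functions with this partition lie in a linear space of dimension at most $2d+1$. By Sauer's lemma [12], they give at most $(eV/(2d+1))^{2d+1}$ labelings of $V\ge2d+1$ points. If these points are shattered, Lemma 2 gives

$$2^V\le\Big(\frac{22n}{d}\Big)^d\Big(\frac{eV}{2d+1}\Big)^{2d+1}.$$

For $n\ge2l$ this implies $V=O(l\log(n/l))$. □

## 8 Appendix/Proof of the upper bound in Theorem 2

We may assume that $y=(1,1,-1)$. Then $\mu_3=\mu_1+\mu_2$ on $H$. With $K=\{\mu\in H:\mu_1,\mu_2\ge0\}$ we have $\Lambda=\{\lambda\in K:\sigma(\lambda)\le2C\}$.

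On the plane $H$ take $\sigma=2\pi_3$ as the abscissa and $u=\pi_1-\pi_2$ as the ordinate. Write $s_j=\beta_j\sigma+\alpha_ju$. By (G1), $\alpha_j\neq0$. Changing the sign of a feature does not change $L$, so we assume that all $\alpha_j>0$.

By general position, the lines $U_j=\{s_j=1\}$ form a simple arrangement of nonvertical lines. The level of $\mu$ in it is the number of $j$ with $s_j(\mu)>1$. After the reflection $u\mapsto-u$, the same holds for the lines $V_j=\{s_j=-1\}$ and the number of $j$ with $s_j(\mu)<-1$.

We will arrange all nonzero weight vectors along one path. A weight can decrease along this path only at a vertex of one of the two arrangements, and these vertices are visited in nearly monotone order of level.

**Step 1. Elimination of $C$.** Define on $Z\times K$

$$\Phi_\theta(z,\mu)=\theta\sigma(\mu)-\frac12\sum_jz_j\big(s_j(\mu)^2-1\big).$$

Let $(z,t\mu)$ be a saddle point of $L$ with $z\ne0$. Introducing a multiplier for the constraint $\sigma(\mu)\le2C/t$ shows that $\mu$ maximizes $\Phi_\theta(z,\cdot)$ over $K$ for some $\theta\le1/t$. By (2), $(z,\mu)$ is a saddle point of $\Phi_\theta$. Differentiation along the ray through $\mu$ gives $\theta\sigma(\mu)=\sum_jz_js_j(\mu)^2$. The right side is positive by (2), so $\theta>0$.

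It is therefore enough to count the partitions given by $\Phi_\theta$ for $\theta>0$, and to add one for $z=0$.

**Step 2. The path.** Put $F(\mu)=\frac12\sum_j\max(s_j(\mu)^2-1,0)$, so that $\min_z\Phi_\theta=\theta\sigma-F$. The function $F$ is convex, and it grows quadratically because $s_1,s_2$ are independent. So the set $M(\theta)$ of maximizers of $\theta\sigma-F$ on $K$ is nonempty and convex, and it is bounded locally uniformly in $\theta$. It does not contain $0$, since $F$ vanishes near $0$.

As $Z$ is compact, the minimax theorem [14] shows that saddle points exist and that their second components form $M(\theta)$.

Fix $\mu\in M(\theta)$ and let $E(\mu)=\{j:|s_j(\mu)|=1\}$. Condition (2) determines $z_j$ for $j\notin E(\mu)$. Optimality of $\mu$ gives

$$\theta\sigma-\sum_jz_js_j(\mu)s_j\in\operatorname{span}\{\pi_i:\mu_i=0\}. \tag{11}$$

By (G2) and (G1), the forms $s_j$ with $j\in E(\mu)$ and $\pi_i$ with $\mu_i=0$ are independent. So (11) determines the remaining weights. Thus the first component $z(\theta)$ is unique. It is continuous in $\theta$, because limits of saddle points are saddle points and $M(\theta)$ is locally bounded.

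Put $k(\theta)=\sum_jz_j(\theta)$. For $\theta<\theta'$, $\mu\in M(\theta)$ and $\mu'\in M(\theta')$ we claim that

$$\sigma(\mu)\le\sigma(\mu'),\qquad k(\theta)\le k(\theta'). \tag{12}$$

The first inequality follows by adding the two inequalities that express the optimality of $\mu$ and $\mu'$. For the second, rescaling $\mu$ by $\theta$ gives $\sup_K\Phi_\theta(z,\cdot)=\theta^2\psi(z)+\frac12\sum_jz_j$, where $\psi$ does not depend on $\theta$. So $z(\theta)$ minimizes $\psi(z)+\sum_jz_j/(2\theta^2)$, with a finite minimum. Adding the optimality inequalities for $\theta$ and $\theta'$ gives the claim.

**Step 3. Two monotone sums.** If $z_j(\theta)>0$, then $|s_j|\ge1$ on the convex set $M(\theta)$, so $s_j$ has one sign there. This sign is the same for nearby $\theta$, by the limit argument of Step 2. Let $k^+(\theta)$ and $k^-(\theta)$ be the sums of the positive weights whose sign is $+$ and $-$, respectively. Both are continuous, and $k=k^++k^-$. We show that each of them is nondecreasing.

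Let $\mu(\theta)$ be the point of least norm in $M(\theta)$. This function is semialgebraic. So, after removing finitely many points, $(0,\infty)$ splits into finitely many open intervals on which the signs of all $s_j(\mu(\theta))\pm1$ are constant. On such an interval $E=E(\mu(\theta))$ is constant, $|E|\le2$, and only the weights indexed by $E$ can vary.

If $|E|\le1$, then every weight is nondecreasing on the interval, by (12).

If $E=\{i,j\}$, then $\mu(\theta)$ is a fixed point $v$, which lies in the interior of $K$ by (G2). The coefficient of $u$ in (11) gives

$$s_i(v)\alpha_iz_i+s_j(v)\alpha_jz_j=\text{const}.$$

If $s_i(v)=-s_j(v)$, the increments of $z_i$ and $z_j$ have the same sign, so both weights are nondecreasing by (12). If $s_i(v)=s_j(v)$, then $v$ is $U_i\cap U_j$ or $V_i\cap V_j$, and we call it an *exchange vertex*. In this case one of $k^+,k^-$ is constant on the interval, and the other is nondecreasing by (12).

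So $k^+$ and $k^-$ are nondecreasing on each interval, and by continuity on $(0,\infty)$.

**Step 4. Partitions and exchange vertices.** Let $X$ be the number of exchange vertices. For an exchange vertex $v$, the set $T_v=\{\theta>0:v\in M(\theta)\}$ is an interval, since it is defined by inequalities linear in $\theta$. On $T_v$ only two weights vary, and by (11) they are affine in $\theta$. By (12), at most one of them decreases. By Step 3, every weight is nondecreasing on intervals outside the sets $T_v$.

Give a feature the status $0$, $1$ or $2$ when it is deleted, weighted or selected. Along the whole path, the total decrease of all statuses is at most $2X$. Their total increase is therefore at most $2X+2n$. Every change of partition changes some status. Counting the initial partition and $z=0$, we get at most

$$4X+2n+2 \tag{13}$$

partitions.

**Step 5. The number of exchange vertices.** Consider the exchange vertices of the form $U_i\cap U_j$. For each of them choose $\theta_v$ with $\mu(\theta_v)=v$, and order them by $\theta_v$. By (12), their abscissas are nondecreasing.

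The abscissas are also distinct. Suppose that $v$ and $v'$ have the same abscissa, with $v'$ above $v$. Both minimize $F$ on the same vertical section of $K$, so $F$ is constant on the segment $[v,v']$. But if $v\in U_i$, then $s_i\ge1$ on this segment. The $i$-th term of $F$ is then strictly convex there and the other terms are convex, which is a contradiction.

Let $\operatorname{lev}(v)$ be the level of $v$ among the lines $U_j$. By (2),

$$\operatorname{lev}(v)\le k^+(\theta_v)\le\operatorname{lev}(v)+2 .$$

Divide the vertices into three classes according to the value of $\lfloor k^+(\theta_v)\rfloor-\operatorname{lev}(v)\in\{0,1,2\}$. Since $k^+$ is nondecreasing, the levels within each class are nondecreasing. By Lemma 3, each class has at most $h(2n)$ vertices.

The same argument, with $k^-$ and the reflected plane, applies to the vertices $V_i\cap V_j$. Hence $X\le6h(2n)$, and (13) gives $N(3,n)\le24h(2n)+2n+2$. □
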